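# Smoothing Can Destroy the Solvability of Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Mangasarian approximate a linear complementarity problem by a smooth equation, obtained by replacing the plus function by $\frac1\alpha\log(1+e^{\alpha t})$. We ask whether this equation is always solvable when the matrix is a $Q$-matrix, that is, when the original problem is always solvable. For $R_0$ matrices of order at most three it is, and both properties are equivalent to nonzero degree. In every order $n\ge4$ the three properties differ. For each convex smoothing function asymptotic to the plus function, there is a nonempty open set of $Q$-matrices for which the smoothed equation with $q=0$ has no solution for any $\alpha$. In particular, a $Q$-matrix need not have a central path. For the function of Chen and Mangasarian, the matrices of order $n\geq 4$ whose smoothed equation is always solvable do not form a semialgebraic set. In the opposite direction, an invariant from the theory of links yields a nonempty open set of matrices of degree zero for which every such smoothed equation is solvable.

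**Key Words:** Smoothing, linear complementarity, $Q$-matrices, central path, degree.

## 1 Introduction

The linear complementarity problem $LCP(M,q)$,

$$0\le x\perp Mx+q\ge0,$$

is equivalent to the equation $x=(x-Mx-q)_+$. Chen and Mangasarian [2] replace this equation by

$$x=p(x-Mx-q,\alpha),\qquad p(t,\alpha)=p(\alpha t)/\alpha,\quad\alpha>0,\tag{1}$$

where $p$ is the softplus function $p_S(t)=\log(1+e^t)$. They observe that (1) then takes the symmetric form

$$e^{-\alpha x}+e^{-\alpha(Mx+q)}=\mathbf 1,\tag{2}$$

and they prove that it has a solution for every $q$ when $M\in P_0\cap R_0$ [2, Theorem 4.2]. The largest class to which this theorem could extend is the class $Q$ of matrices for which $LCP(M,q)$ is solvable for every $q$. Our question is whether it extends that far.

We study a whole class of approximations, as in [3]. A *smoothing function* is a convex function $p:R\to R$ such that $p(0)>0$ and $p(t)-t_+\to0$ as $|t|\to\infty$. Besides $p_S$, the main example is the Chen–Harker–Kanzow–Smale function $p_H(t)=(t+\sqrt{t^2+4})/2$. For $p_H$, equation (1) defines the central path: $x>0$ and $x_i(Mx+q)_i=\alpha^{-2}$ for all $i$.

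Let $Q(p)$ be the class of matrices for which (1) is solvable for all $q$ and $\alpha$. Put

$$F_0(t)=t_--Mt_+,\qquad F_p(t)=p(t)-t-Mp(t).$$

Then $M\in Q$ means that $F_0$ is onto, and $M\in R_0$ means that $F_0$ vanishes only at the origin. For $M\in R_0$ let $\deg M$ be the Brouwer degree of $F_0$. Let $D$ be the class of $R_0$ matrices with $\deg M\ne0$. The following facts are standard.

**Lemma 1.1** *Let $p$ be a smoothing function.*

1. *The function $p(t)$ is nondecreasing, $p(t)-t$ is nonincreasing, and $0\le p(t)-t_+\le p(0)$.*
2. *Equation (1) is solvable if and only if $\alpha q$ is in the range of $F_p$.*
3. *$D\subset Q(p)\subset Q$.*

**Proof** A convex function with the given asymptotes has slopes in $[0,1]$, which gives 1. For 2, put $t=\alpha(x-Mx-q)$. By 1, $F_p-F_0$ is bounded. Hence $F_p$ is onto if $M\in D$. If $F_p$ is onto, then every $q$ is within $O(1/\alpha)$ of the range of $F_0$, for every $\alpha$. That range is closed, so $M\in Q$. □

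For $R_0$ matrices, nonzero degree is the most general published condition known to us for solvability of (1) for all $q$. See Gowda [8] for the method, and Chi, Gowda and Tao [4] for its application to weighted complementarity problems, which include the central path. For the unsmoothed problem the condition is not necessary. Kelly and Watson [9] found a nondegenerate $Q$-matrix of order four on the boundary of $Q$, and such a matrix has degree zero. Membership in $Q$ is a semialgebraic condition, and finite tests for it are given in [5, 6, 12]. These papers on $Q$ do not consider smoothing.

The results are arranged as follows. In Section 2 we show that $D$, $Q(p)$ and $Q\cap R_0$ coincide in orders $n\le3$, as far as $R_0$ matrices are concerned. In Section 3 we show that $Q\setminus Q(p)$ has interior points for every $p$ and every $n\ge4$. One explicit matrix serves for both $p_S$ and $p_H$. In Section 4 we locate the boundary of $Q(p_S)$, up to a constant factor, in a two-parameter family. It follows that no finite system of polynomial sign conditions describes the matrices of order $n\ge4$ for which (2) is always solvable. In Section 5 we define a second degree for certain matrices of order four and degree zero, and prove that it forces solvability of (1) for every $p$. Consequently $Q(p)\setminus D$ also has interior points for $n\ge4$.

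A word on notation. Scalar functions act on vectors componentwise, $t_-=(-t)_+$, and $|\cdot|$ is the Euclidean norm or its operator norm. We write $y=Mx+q$, $t=x-y$ and $r=x+y$. The unsmoothed problem requires $x=t_+$ and $r_i=|t_i|$. The smoothed problem with $\alpha=1$ requires $x=p(t)$ and $r=\psi(t)$, where $\psi(t)=2p(t)-t$. Replacing $p$ by $p(\cdot,\alpha)$ does not change $Q(p)$, so we **normalize $p(0)=1$** from now on. The softplus function becomes $\log_2(1+2^t)$. The function $\psi$ is convex and 1-Lipschitz, and

$$\max\{|t|,1\}\le\psi(t)\le|t|+2.$$

We use the basic properties of degree [11], including *reduction*: if the residuals of some equations can be taken as coordinates, then the degree of the system equals, up to sign, that of the remaining equations on their zero set.

## 2 Matrices of Order at Most Three

Given $A_1,A_2,B_1,B_2\in R^3$, put

$$G(t_1,t_2)=\sum_{i=1}^2\big((t_i)_+A_i+(t_i)_-B_i\big),\qquad\Sigma=G(R^2).$$

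Suppose that $G$ vanishes only at the origin. Let $z:[s_0,s_1]\to R^3$ be a path whose ends are off $\Sigma$. The degree of $(t,s)\mapsto G(t)-z(s)$ on $R^2\times(s_0,s_1)$ depends only on the ends, and it is additive under concatenation of paths. It therefore equals

$$w(z(s_1))-w(z(s_0))\tag{3}$$

for a locally constant integer function $w$ on $R^3\setminus\Sigma$. Up to a constant, $w$ is the winding number of the spherical quadrilateral $A_1A_2B_1B_2$.

**Lemma 2.1** *Suppose in addition that the four vectors span $R^3$ and that*

$$c:=\lambda_1A_1+\lambda_2A_2=\mu_1B_1+\mu_2B_2$$

*with nonnegative coefficients, not all zero. Let $T=\operatorname{cone}(c,A_2,B_1)$, $T'=\operatorname{cone}(c,A_1,B_2)$ and $O=R^3\setminus(T\cup T')$. Then $R^3\setminus\Sigma$ is the disjoint union of $\operatorname{int}T$, $\operatorname{int}T'$ and $O$. On those of these sets that are nonempty, $w$ takes distinct constant values. Moreover $\sigma z-c\in O$ for all $z\in O$ and $\sigma\ge0$.*

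**Proof** Since $G$ vanishes only at the origin, $c\ne0$. Hence the unique linear relation among the four vectors has coefficients of both signs, and the vectors generate a pointed cone. The set $\Sigma$ is the union of the six cones generated by two of the three generators of $T$ or of $T'$. Thus each of $T,T'$ either lies in $\Sigma$, or is three-dimensional with boundary in $\Sigma$.

If $T'$ is three-dimensional, then $\lambda_2\mu_1>0$ and

$$A_2=(c-\lambda_1A_1)/\lambda_2,\qquad B_1=(c-\mu_2B_2)/\mu_1.$$

In the basis $c,A_1,B_2$, every point of $T$ then has a nonpositive $A_1$-coordinate. So $T$ misses $\operatorname{int}T'$, and likewise $T'$ misses $\operatorname{int}T$. This gives the decomposition.

If $\sigma z-c\in T$ with $z\in O$, then $\sigma z\in T$. This forces $\sigma=0$ and $-c\in T$, contrary to pointedness. The same holds for $T'$. This proves the last assertion and shows that $O$ is connected.

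The quadrilateral is the sum of the oriented triangles $(c,A_2,B_1)$ and $(A_1,c,B_2)$. So $w$ changes by $\pm1$ from $O$ to either interior. If both interiors are nonempty, the two signs are opposite, because

$$\det(c,A_2,B_1)=-\frac{\lambda_1\mu_2}{\lambda_2\mu_1}\det(A_1,c,B_2).\qquad\square$$

The next theorem is close to the low-dimensional analyses in [5, 6, 9]. We include it to show that order four is the least possible in the later sections.

**Theorem 2.1** *Let $M\in R_0$ have order at most three, and let $p$ be a smoothing function. Then $M\in D$, $M\in Q(p)$ and $M\in Q$ are equivalent.*

**Proof** By Lemma 1.1 it suffices to show that $\deg M=0$ implies $M\notin Q$. Appending an identity block, we may take $n=3$. A diagonal $Q$-matrix has positive diagonal and nonzero degree. So we may assume, after a permutation, that $(M_{31},M_{32})\ne0$.

Let $A_i=-Me_i$ and $B_i=e_i$. Then $A_1,A_2,B_1,B_2$ span $R^3$. Put $a=-A_3$ and $a'=-B_3$. Since $M\in R_0$, these vectors are off $\Sigma$. The problem $LCP(M,q)$ is solvable exactly when the path $q+s_+a+s_-a'$, $s\in R$, meets $\Sigma$. By (3), $\deg M=0$ gives $w(a)=w(a')$.

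Consider the linear relation among $A_1,B_1,A_2,B_2$. Suppose first that for some $i$, say $i=1$, the coefficients of $A_i$ and $B_i$ are nonzero and have the same sign. Then each $z\in R^3$ has a unique representation $\sum_{i\le2}(x_iA_i+y_iB_i)$ with $\min\{x_1,y_1\}=0$. Put $g(z)=\min\{x_2,y_2\}$ and $c=A_2+B_2$. The function $g$ is positively homogeneous, $\Sigma=\{g=0\}$, and $g(z+\sigma c)=g(z)+\sigma$.

The map $(t,\sigma)\mapsto G(t)+\sigma c$ is a homeomorphism, so $w$ takes distinct constant values on $\{g>0\}$ and $\{g<0\}$. Hence $g(a)$ and $g(a')$ have the same sign. The vector $q=\pm c$ with that sign gives an unsolvable problem.

In the remaining case Lemma 2.1 applies, after exchanging the names $A_i$ and $B_i$ where necessary. So $a$ and $a'$ lie in the same one of its three sets. If that set is $O$, take $q=-c$. Otherwise it is an open convex cone, and we take $q=a$. In both cases the path misses $\Sigma$. □

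## 3 Q-Matrices without Smoothed Solutions

Fix $0<b<1$, $K\ge2$ and $\varepsilon,\eta>0$, and consider the linear equations

$$\begin{aligned}x_1+x_2&=\varepsilon(x_3+y_3/2),& y_1+y_2&=\varepsilon(x_3+Ky_3),\\ r_1-r_2&=b\eta\,t_4,&\varepsilon r_3&=\eta r_4.\end{aligned}\tag{4}$$

They determine in turn $y_3$, $y_4$, $y_1+y_2$ and $y_1-y_2$. So they are equivalent to $y=Mx$ for a matrix $M=M(\varepsilon,K)$ whose entries are rational in the four parameters. This family was suggested by the example of Kelly and Watson [9], which also has a singular off-diagonal block.

Absorb $\varepsilon$ into the variables with index 3, and $\eta$ into those with index 4. After a nonsingular linear change of $q$, the equation $y=Mx+q$ becomes

$$\begin{aligned}x_1+x_2&=X:=x_3+y_3/2+q_1,&&(5a)\\ y_1+y_2&=Y:=x_3+Ky_3+q_2,&&(5b)\\ r_1-r_2&=Z:=bt_4+q_3,&&(5c)\\ r_3&=r_4+q_4.&&(5d)\end{aligned}$$

The unsmoothed problem still requires $x_i=(t_i)_+$. The smoothed problem requires $x_i=p_i(t_i)$, where

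$$p_1=p_2=p,\qquad p_3(t)=\varepsilon p(t/\varepsilon),\qquad p_4(t)=\eta p(t/\eta).$$

We put $\psi_i(t)=2p_i(t)-t$.

In the unsmoothed problem, the left sides of (5a)–(5c) form a map $G$ as in Section 2. Its generators satisfy $(1,0,1)+(0,1,-1)=(0,1,1)+(1,0,-1)$, so Lemma 2.1 applies with

$$T=\{X\ge0,\ Y-X\ge|Z|\},\qquad T'=\{Y\ge0,\ X-Y\ge|Z|\}.$$

In particular $\{X<0\}\subset O$. Along the curve (5d), the point $z=(X,Y,Z)$ goes to infinity in the directions

$$(\tfrac12,K,\pm b)\in\operatorname{int}T\quad(t_3\to-\infty),\qquad(1,1,\pm b)\in O\quad(t_3\to+\infty).\tag{6}$$

**Lemma 3.1** *The matrix $M$ is in $R_0$. For every $q\ne0$, the map $F_0-q$ has nonzero degree on some bounded open set. In particular $M\in Q$.*

**Proof** Let $q=0$. If $(t_3,t_4)\ne0$ satisfies (5d), then $z$ is a positive multiple of a vector in (6), and so is off $\Sigma$. Hence $t_3=t_4=0$ in any solution, and then $t=0$. Thus $M\in R_0$.

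Let $q\ne0$. By reduction and (3), the degree assertion holds whenever the curve (5d) contains an arc with $t_4\ne0$ along which $z$ passes from $\operatorname{int}T$ to $O$.

If $q_4<0$, the branch $t_4=|t_3|-q_4$ contains such an arc, by (6). If $q_4\ge0$ and $q_1+q_4/2<0$, so does the ray $t_3=-(q_4+t_4)$, $t_4>0$, because $X<0$ for small $t_4$.

It remains to treat $q_4\ge0$ and $q_1+q_4/2\ge0$. Exchanging $t_1$ with $t_2$ and negating $t_4$, we may assume $q_3\ge0$. Put $s=(q_2-q_1-q_3)/b$. On the set $t_1<0<t_2$, equations (5a)–(5c) are equivalent to

$$t_2=X,\qquad t_1=-Y,\qquad t_4=s+(K-\tfrac12)y_3/b.$$

The residual of (5d) is then

$$|t_3|-\big|s+(K-\tfrac12)(t_3)_-/b\big|-q_4.$$

It has an isolated zero at $t_3=q_4+|s|$ and changes sign there. This is clear when $q_4+|s|>0$, and otherwise it follows from $K-\frac12>b$. At this zero,

$$X=q_1+q_4+|s|\ge q_4/2+|s|,\qquad Y=X+Z\ge X-b|s|.$$

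Both numbers are positive unless $q_1=q_4=s=0$. Outside that case we have a solution of local degree $\pm1$.

In the exceptional case $q_2=q_3>0$. On the ray $t_3=-t_4>0$ we have $z=(t_3,\,q_3+t_3,\,q_3-bt_3)$. This point is in $\operatorname{int}T$ for small $t_3$ and in $O$ for large $t_3$. □

We now choose the parameters so that the smoothed problem fails. First we claim that there is a $\beta\in[0,1)$ with

$$|\psi(t)-\psi(-t)|\le\beta\,\frac{\psi(t)+\psi(-t)}2\qquad(t\in R).\tag{7}$$

Indeed, $\psi(t)\le\psi(-t)+2|t|\le3\psi(-t)$. Equality throughout would force $\psi(t)=3|t|\neq0$, and $\psi$ would grow at unit rate from $-t$ to $t$. By convexity it would keep that rate beyond $t$, contrary to $\psi(s)-|s|\to0$. So $\psi(t)/\psi(-t)<3$ for all $t$. The ratio tends to 1 at infinity, so its supremum is less than 3, and (7) follows. When $\psi$ is even, as it is for $p_S$ and $p_H$, we take $\beta=0$.

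**Lemma 3.2** *Let $\beta<b<1$ and $\eta=(b-\beta)/6$, and put $\bar p(t)=p(t)-t$. There is a $K_0\ge4$ such that (1) with $q=0$ has no solution, for any $\alpha$, whenever*

$$K\ge K_0,\qquad\varepsilon\le\eta/4,\qquad K\varepsilon\,\bar p\big(\eta/(2\varepsilon)\big)\le\eta.\tag{8}$$

**Proof** By Lemma 1.1 we may take $\alpha=1$. Choose $K_0\geq4$ so that $p(1-(K_0-4)\eta/4)<\eta/4$. Suppose that the smoothed system (5) has a solution with $q=0$, and put $u=r_3=r_4$. Then

$$u\ge\eta,\qquad|t_4|\le u\le|t_4|+2\eta,\qquad u/2\le X\le u.$$

Suppose $t_3\le0$. Then $y_3\ge u/2$, so $Y\ge Ku/2$. Also $|y_1-y_2|\le|Z|+X\le2u$. Hence $y_i\ge(K-4)\eta/4$ for $i=1,2$. This lower bound exceeds 1 by the choice of $K_0$. Since $y_i\le1+(t_i)_-$, we get $t_i\le1-(K-4)\eta/4$, and so $x_i<\eta/4$. This contradicts $X\ge\eta/2$.

Suppose $t_3>0$. Then $t_3\ge u-2\varepsilon\ge\eta/2$. By (8),

$$0\le d:=Y-X=(K-\tfrac12)y_3\le\eta.$$

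Equations (5a) and (5b) give $t_1+t_2=-d$ and $2\le r_1+r_2\le2u+d$. In particular $u\ge3/4$. Since $|r_2-\psi(-t_1)|\le d$, equation (5c) and inequality (7) give

$$b(u-2\eta)\le b|t_4|=|r_1-r_2|\le\beta(u+d)+d.$$

Thus $\frac34(b-\beta)\le4\eta=\frac23(b-\beta)$, which is false. □

The following lemma handles perturbations and higher orders, both here and in Section 5.

**Lemma 3.3** *Let $M$ be any matrix of order four, and let $|N-M\oplus I_{n-4}|\le\delta\le\frac12$. Let $p$ be a smoothing function or the plus function. For each $q$, the system $y=Nx+q$, $x=p(x-y)$ is equivalent to a system in the first four pairs of variables,*

$$y=Mx+g(x),\qquad x=p(x-y),$$

*where $g:R^4\to R^4$ is $2\delta$-Lipschitz.*

**Proof** Partition $N$ after the fourth index. Let $x$ denote the first four variables, and let primes denote the other components. The last $n-4$ equations are

$$t'=(I-N_{22})p(t')-N_{21}x-q'.$$

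The right side is a contraction in $t'$. So there is a unique solution $t'(x)$, and it is $\delta/(1-\delta)$-Lipschitz. Substitution in the first four equations gives a function $g$ with Lipschitz constant at most $\delta+\delta^2/(1-\delta)\le2\delta$. □

**Theorem 3.1** ***Loss of solvability.*** *For every smoothing function $p$ and every $n\ge4$, there is a nonempty open set of matrices of order $n$, contained in $Q\cap R_0$, for which (1) with $q=0$ has no solution for any $\alpha>0$.*

**Proof** Take $K=K_0$ and $\varepsilon$ so small that (8) holds, and let $N$ be within $\delta$ of $M\oplus I_{n-4}$. For small $\delta$ we have $N\in R_0$, since $R_0$ is open.

The map $F_p$ of $M\oplus I_{n-4}$ has no zero and grows linearly. Hence $|F_p(t)|\ge c(1+|t|)$ for some $c>0$. Passing to $N$ changes $F_p(t)$ by at most a constant times $\delta(1+|t|)$. For small $\delta$ there is still no zero.

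It remains to show that $N\in Q$. Let $F_0$ be the map of $M$. By Lemma 3.1 and compactness, there are $\rho,\delta_0>0$ such that every continuous map within $\delta_0$ of $F_0$ on the ball $|t|\le\rho$ takes every value on the unit sphere. By Lemma 3.3 we must solve $F_0(t)=g(t_+)$. If $g(0)=0$, take $t=0$. Otherwise put $\gamma=|g(0)|$ and replace $t$ by $\gamma t$. The equation becomes

$$F_0(t)-\frac{g(\gamma t_+)-g(0)}\gamma=\frac{g(0)}\gamma.$$

It has a solution as soon as $2\delta\rho\le\delta_0$. □

Thus the failure is not caused by degeneracy or instability. The solution set of the original problem is bounded, and the problem remains solvable under all small changes of the data. Small parameters already suffice for the two standard functions.

**Theorem 3.2** *The matrix*

$$M=\begin{pmatrix}19&20&-1.925&0.25\\21&20&-1.975&-0.25\\20&20&-2&0\\4&4&-0.2&-1\end{pmatrix}$$

*is in $Q\cap R_0$. For $q=0$, equation (2) has no solution for any $\alpha>0$, and no point of the central path exists.*

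**Proof** This is (4) with $b=\eta=\frac12$, $K=20$ and $\varepsilon=\frac1{10}$, so Lemma 3.1 applies. For both normalized functions, $\psi$ is even, $\psi\ge2$, and $p(t)p(-t)\le1$. For $p_S$ the last inequality is the elementary bound $\log v\log(1-v)\le\log^22$ on $(0,1)$.

Suppose there is a solution, and keep the notation of Lemma 3.2. Then $1\le u\le|t_4|+1$.

If $t_3\le0$, then $Y\ge10u$ and $|y_1-y_2|\le\frac32u$. So $y_1,y_2>4$ and $x_1,x_2<\frac14$. This contradicts $X\ge\frac12$.

If $t_3>0$, then $x_3\ge\frac12$ and $y_3\le\varepsilon^2/x_3\le0.02$, so $d\le0.39$. Since $\psi$ is even, $|t_4|/2=|r_1-r_2|\le d$. Therefore

$$4\le r_1+r_2\le2u+d\le2+5d<4,$$

a contradiction. □

## 4 The Softplus Class

In this section $b=\frac12$, $\eta=\frac1{12}$ and $0<\varepsilon\le1$. For small $\varepsilon$ and large fixed $K$, Lemma 3.2 excludes $M(\varepsilon,K)$ from $Q(p)$. We now show that the matrix enters $Q(p)$ when $K$ is large enough relative to $\varepsilon$.

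**Lemma 4.1** *Let $p$ be a differentiable, strictly convex smoothing function with $\psi$ even. If $Kp'(-17/\varepsilon)\ge24$, then $M(\varepsilon,K)\in Q(p)$.*

**Proof** Fix $q$. By symmetry we may assume $q_3\ge0$. Let $G_p(t_1,t_2)$ be the left side of (5a)–(5c) in the smoothed problem. The straight homotopy from $G$ to $G_p$ stays within a bounded distance of $G$, and its image lies in $\{X\ge0\}$. So (3) also holds for $G_p$, provided each end of the path is in $\{X<0\}$ or far from $\Sigma$.

If $\psi_4(0)+q_4\le\psi_3(0)$, then (5d) defines a continuous function $t_4\ge0$ of $t_3\in R$. By (6) and (3) there is a solution on this curve.

Otherwise put $s=t_4$. Equation (5d) has two branches $t_3=\pm\sigma(s)$, where $\sigma$ is positive, continuous, even and increasing in $|s|$. If $X<0$ somewhere on the branch $t_3=-\sigma(s)$, then (6) and (3) again give a solution. So assume that $X\ge0$ on all of that branch.

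From now on we work on the branch $t_3=\sigma(s)$. Since $p_3(\sigma)-p_3(-\sigma)=\sigma$, the value of $X$ here exceeds its value on the other branch by $\sigma(s)/2$. Thus $X(0)\ge\sigma(0)/2$. Also $X=r_3-y_3/2+q_1$, and $y_3$ decreases with $|s|$. Hence

$$X(s)\ge X(0)+\psi_4(s)-\psi_4(0)\ge\sigma(0)/2+|s|-\tfrac16.$$

Call $s$ *admissible* if $\sigma(0)+|s|\ge7$. Since $Z\ge-|s|/2$, admissibility implies $X\ge3$ and $X+Z\ge3$.

For admissible $s$ and $\xi_1,\xi_2\in[0,1]$ put

$$t_2=X-\xi_1-\xi_2\ge0,\qquad t_1=-X-Z+3\xi_1-\xi_2\le0.$$

If $\xi_i=p(t_i)-(t_i)_+$ for $i=1,2$, then (5a) and (5c) hold, and (5b) becomes $h(s)=2(\xi_2-\xi_1)$, where

$$h(s)=Y-X-Z=(K-\tfrac12)y_3(s)-s/2+q_2-q_1-q_3.$$

Apply the Poincaré–Miranda theorem to these three equations in $(\xi_1,\xi_2,s)$. It gives a solution whenever there is an interval of admissible $s$ with $h\ge2$ at one end and $h\le-2$ at the other.

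Now $h(s)\to\mp\infty$ as $s\to\pm\infty$. So if there is no solution, then $\sigma(0)<7$, $h(7)<2$ and $h(-8)>-2$. Subtracting the last two inequalities gives

$$(K-\tfrac12)\big(y_3(7)-y_3(8)\big)<11.5.\tag{9}$$

On the other hand,

$$\sigma(7)\le\psi_3(\sigma(0))+\psi_4(7)-\psi_4(0)\le16,\qquad\sigma(8)-\sigma(7)\ge\psi_4(8)-\psi_4(7)\ge\tfrac12.$$

Since $y_3(s)=p_3(-\sigma(s))$, convexity gives $y_3(7)-y_3(8)\ge\frac12p'(-17/\varepsilon)$. As $p'\le1$, the left side of (9) is at least $\frac12(24-\frac12)=11.75$. This is a contradiction. □

**Theorem 4.1** *There is a $K_0$ such that the following hold for $K\ge K_0$ and $0<\varepsilon\le1$.*

1. *If $\varepsilon\log_2K\le\frac1{24}$, then $M(\varepsilon,K)\notin Q(p_S)$.*
2. *If $\varepsilon\log_2K\ge23$, then $M(\varepsilon,K)\in Q(p_S)$.*
3. *If $K\varepsilon^2\ge10^4$, then $M(\varepsilon,K)\in Q(p_H)$.*

**Proof** For the normalized softplus function and $t\ge0$, we have $\bar p(t)\le2^{1-t}$ and $p'(-t)\ge2^{-t-1}$. Under the hypothesis of 1 we have $\varepsilon\le\frac1{48}=\eta/4$, because $K\ge4$. Moreover $K\varepsilon\bar p(\eta/(2\varepsilon))\le2\varepsilon\le\eta$, so Lemma 3.2 applies. Under the hypothesis of 2 we have $Kp'(-17/\varepsilon)\ge2^{6/\varepsilon-1}\ge24$, so Lemma 4.1 applies. Part 3 follows from Lemma 4.1 and the bound $p_H'(-t)\ge1/(t^2+4)$. □

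**Theorem 4.2** *For every $n\ge4$, the set of matrices of order $n$ in $Q(p_S)$ is not semialgebraic. It is not invariant under similarity by positive diagonal matrices. Moreover, there is a matrix of order $n$ for which the central path exists for every $q$, while (2) with $q=0$ has no solution for any $\alpha$.*

**Proof** Appending an identity block does not affect any of these properties, so we may take $n=4$. If the set were semialgebraic, then so would be the function

$$e(K)=\inf\{\varepsilon\in(0,1]:M(\varepsilon,K)\in Q(p_S)\}.$$

For large $K$, Theorem 4.1 places $e(K)$ between $1/(24\log_2K)$ and $23/\log_2K$. But a positive semialgebraic function is asymptotic to $cK^\kappa$ for some $c>0$ and rational $\kappa$ [1]. This is a contradiction.

For fixed $K$, the matrices $M(\varepsilon,K)$ are similar to one another by positive diagonal matrices, which proves the second assertion. For the third, take $\varepsilon=1/(24\log_2K)$ with $K$ large, and use Lemma 3.2 and part 3 of Theorem 4.1. □

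By contrast, $Q$ and $Q(p_H)$ are semialgebraic in every order, by the Tarski–Seidenberg theorem.

## 5 Matrices of Degree Zero

In order four, the conditions on the indices $1,2$ and those on the indices $3,4$ define two surfaces in $R^4$, and the solutions are their intersection points. At infinity the surfaces form a link whose linking number is $\pm\deg M$. A link can have linking number zero and still fail to bound disjoint embedded discs, as the Whitehead link does. A classical way to detect this is to lift one component to the infinite cyclic cover of the complement of the other, and to take the linking number of two consecutive lifts [7, 10]. We borrow this idea and express it as a Brouwer degree, so that no knot theory is needed in the proofs.

Let $M\in R_0$ have order four, and suppose that both of its off-diagonal $2\times2$ blocks are nonsingular. Put

$$z=(t_1+t_2,\ t_1-t_2,\ r_1+r_2,\ r_1-r_2),$$

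and define $z'$ in the same way from the indices $3,4$. Then $y=Mx$ is equivalent to $z=Lz'$ for a nonsingular matrix $L$.

The conditions $r_i=\psi(t_i)$, $i=1,2$, say that $z$ lies on the graph $\gamma_p(\tau)=(\tau,\rho_p(\tau))$ of a map $\rho_p:R^2\to R^2$. The same graph describes the conditions on $z'$. For the plus function, the map is

$$\rho_0(u,v)=\big(\max\{|u|,|v|\},\ \nu(u,v)\big),\qquad\nu(u,v)=\operatorname{sgn}(uv)\min\{|u|,|v|\}.$$

The difference $\rho_p-\rho_0$ is bounded. Let $S_p(\tau,\zeta)=(\tau,\zeta-\rho_p(\tau))$, which is a homeomorphism of $R^4$. Define $\gamma_0$ and $S_0$ from $\rho_0$ in the same way, and put

$$E_0=(\tau_0,m_0)=S_0\circ L\circ\gamma_0:\ R^2\to R^2\times R^2.$$

We regard $m_0$ as complex valued. The map $E_0$ is injective and positively homogeneous. Since $M\in R_0$, the function $m_0$ vanishes only at the origin. By reduction, its winding number is $\pm\deg M$.

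Suppose now that $\deg M=0$. Then $m_0$ has a continuous argument $\theta_0$ on $R^2\setminus\{0\}$. It is constant on rays, and hence bounded. Define $\Phi_0:R^4\to R^4$ by

$$\Phi_0(s,s')=\Big(\tau_0(s)-\tau_0(s'),\ \ |m_0(s)|-|m_0(s')|,\ \ \min\{|s|,|s'|\}\big(\theta_0(s)-\theta_0(s')-2\pi\big)\Big).$$

The last component is taken to be zero when $s$ or $s'$ is zero.

This map is continuous and positively homogeneous, and it vanishes only at the origin. Indeed, at any other zero, both $s$ and $s'$ would be nonzero, with $\theta_0(s)-\theta_0(s')=2\pi$ and $E_0(s)=E_0(s')$. That contradicts injectivity. We call

$$\deg_2M=\deg\Phi_0$$

the *second degree* of $M$.

**Theorem 5.1** ***Existence of solutions in degree zero.*** *Let $M\in R_0$ have order four, nonsingular off-diagonal $2\times2$ blocks, $\deg M=0$ and $\deg_2M\ne0$. For each $n\ge4$, the matrix $M\oplus I_{n-4}$ has a neighborhood whose members have degree zero and belong to $Q(p)$ for every smoothing function $p$.*

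**Proof** Let $N$ be within $\delta$ of $M\oplus I_{n-4}$. For small $\delta$ it is in $R_0$ and has degree zero. Fix $p$ and $q$. Below, $C$ denotes constants that depend only on $M$, while the $O(1)$ terms may also depend on $N$, $p$ and $q$.

By Lemma 3.3, the equations linking $z$ and $z'$ take the form $z=Lz'+\tilde g(z,z')$, where $\tilde g$ is $C\delta$-Lipschitz. For small $\delta$, the contraction principle gives a unique solution $z=H(z')$, and $H-L$ is $C\delta$-Lipschitz. In particular $H$ is injective. The map

$$E=(\tau,m)=S_p\circ H\circ\gamma_p$$

is therefore continuous and injective, and

$$|E(s)-E_0(s)|\le C\delta|s|+O(1).$$

Every zero of $m$ gives a solution of the smoothed problem.

Suppose that $m$ has no zero. Then it has a continuous argument $\theta$ on the whole plane. Outside a large disc, $|m/m_0-1|\le C\delta$. The exterior of the disc is connected, so we may choose $\theta$ with $|\theta-\theta_0|\le C\delta$ there. In particular $\theta$ is bounded. Put

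$$\Phi(s,s')=\Big(\tau(s)-\tau(s'),\ \ |m(s)|-|m(s')|,\ \ \big(1+\min\{|s|,|s'|\}\big)\big(\theta(s)-\theta(s')-2\pi\big)\Big).$$

Then

$$|\Phi(s,s')-\Phi_0(s,s')|\le C\delta|(s,s')|+O(1).$$

For $\delta$ below a threshold depending only on $M$, the maps $\Phi$ and $\Phi_0$ have the same degree on a large ball. Hence $\Phi$ has a zero $(s,s')$. At that zero $E(s)=E(s')$, while $\theta(s)-\theta(s')=2\pi$ shows that $s\ne s'$. This contradicts the injectivity of $E$. □

It remains to show that the hypothesis can be satisfied.

**Theorem 5.2** *The matrix*

$$W=\frac12\begin{pmatrix}1&5&1&-5\\5&1&-5&1\\5&3&-5&-1\\3&5&-1&-5\end{pmatrix}$$

*satisfies the hypotheses of Theorem 5.1, with $\deg_2W=\pm1$.*

**Proof** The off-diagonal blocks are nonsingular. The equation $y=Wx$ is equivalent to

$$t_1+t_2=\tfrac12(t_3+t_4),\quad t_1-t_2=3(r_3-r_4),\quad r_1+r_2=r_3+r_4,\quad r_1-r_2=t_3-t_4.$$

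With $s=(u,v)$ this gives $\tau_0=(u/2,\,3\nu(u,v))$ and

$$m_0=\Big(\max\{|u|,|v|\}-\max\{|u|/2,\,3|\nu(u,v)|\},\ \ v-\operatorname{sgn}(v)\min\{|u|/2,\,3|v|\}\Big).$$

Let $s$ traverse the polygonal path through $(1,0)$, $(1,\frac16)$, $(1,1)$, $(0,1)$. Then $m_0$ traverses the polygonal path through

$$(\tfrac12,0),\qquad(\tfrac12,-\tfrac13),\qquad(-2,\tfrac12),\qquad(1,1).$$

This path avoids the origin, and the argument along it changes from $0$ to $-7\pi/4$. The function $m_0$ is even in $u$, and it is conjugated when $v$ changes sign. Hence $W\in R_0$, and $m_0$ has a continuous argument $\theta_0$ that is even in $u$ and odd in $v$. So $\deg W=0$, and for $v\neq0$,

$$\theta_0(0,v)=-\tfrac{7\pi}4\operatorname{sgn}v,\qquad|m_0(0,v)|=\sqrt2\,|v|.\tag{10}$$

We compare $\Phi_0$ with the polynomial map

$$\Psi(s,s')=\big(u-u',\ \ u(v-v'),\ \ v^2-v'^2,\ \ v'-v-u^2-(v+v')^2\big).$$

Suppose that $(1-\lambda)\Phi_0+\lambda\Psi$ vanishes at a point $(s,s')\ne0$ for some $0<\lambda\le1$. The first component gives $u=u'$. The function $\operatorname{sgn}(u)\,\nu(u,v)$ is nondecreasing in $v$, so the second component gives $u(v-v')=0$.

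If $v=v'$, then $s=s'\ne0$, and the last components of $\Phi_0$ and $\Psi$ are both negative. If $v\ne v'$, then $u=0$, and the third component together with (10) gives $v'=-v\ne0$. By (10),

$$\theta_0(s)-\theta_0(s')-2\pi=\tfrac{7\pi}2\operatorname{sgn}v'-2\pi,$$

so the last components of $\Phi_0$ and $\Psi$ both have the sign of $v'$. Each case is a contradiction.

Hence $\deg\Phi_0$ equals the degree of $\Psi$ on the unit ball. For small $\sigma>0$, the value $(0,0,0,\sigma)$ has exactly one preimage under $\Psi$, namely $u=u'=0$, $v'=-v=\sigma/2$. The Jacobian there is nonsingular, so the degree is $\pm1$. □

**Remark 5.1** *The proof of Theorem 5.1 allows a different function in each coordinate, each being a smoothing function or the plus function. Thus for every matrix $N$ near $W\oplus I_{n-4}$, the weighted problem*

$$x\ge0,\qquad y=Nx+q\ge0,\qquad x_iy_i=\omega_i\quad(i=1,\dots,n)$$

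*is solvable for all $q$ and all $\omega\ge0$. These matrices have degree zero, so they lie outside the existence theorem of [4].*

Table 1 collects the results. An exact description of $Q(p)$ in order four remains open. For the softplus function, Theorem 4.2 shows that such a description cannot be semialgebraic.

| Order | Classes, restricted to $R_0$ matrices | Theorems |
|---|---|---|
| $n\le3$ | $D=Q(p)=Q$ | 2.1 |
| $n\ge4$ | $D\subsetneq Q(p)\subsetneq Q$, and both differences have interior points | 3.1, 5.1, 5.2 |
| $n\ge4$ | $Q(p_S)$ is not semialgebraic and does not contain $Q(p_H)$ | 4.2 |

**Table 1** Solvability for all $q$ before and after smoothing by an arbitrary smoothing function $p$

## References

[1] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.

[2] C. Chen and O. L. Mangasarian. Smoothing methods for convex inequalities and linear complementarity problems. *Mathematical Programming*, 71:51–69, 1995.

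[3] C. Chen and O. L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. *Computational Optimization and Applications*, 5:97–138, 1996.

[4] X. Chi, M. S. Gowda and J. Tao. The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra. *Journal of Global Optimization*, 73:153–169, 2019.

[5] J. T. Fredricksen, L. T. Watson and K. G. Murty. A finite characterization of K-matrices in dimensions less than four. *Mathematical Programming*, 35:17–31, 1986.

[6] K. Ghorbal and C. Kozaily. On covering Euclidean space with Q-arrangements of cones. arXiv:2203.12333.

[7] D. L. Goldsmith. A linking invariant of classical link concordance. In *Knot Theory*, Lecture Notes in Mathematics 685. Springer, Berlin, 1978.

[8] M. S. Gowda. Applications of degree theory to linear complementarity problems. *Mathematics of Operations Research*, 18:868–879, 1993.

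[9] L. M. Kelly and L. T. Watson. Q-matrices and spherical geometry. *Linear Algebra and its Applications*, 25:175–189, 1979.

[10] S. Kojima and M. Yamasaki. Some new invariants of links. *Inventiones Mathematicae*, 54:213–228, 1979.

[11] N. G. Lloyd. *Degree Theory.* Cambridge University Press, Cambridge, 1978.

[12] D. Q. Naiman and R. E. Stone. A homological characterization of Q-matrices. *Mathematics of Operations Research*, 23:463–478, 1998.
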